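\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Variance Reduced Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduced temporal difference learning (VRTD) evaluates a policy by
recentering each TD update with a batch average. The main theorem of
\citet{xu2020} states that, on a single Markov trajectory, VRTD approaches the TD
fixed point linearly up to a mean squared error of order $1/M$, where $M$ is the
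batch size. We give a short, self-contained proof of this theorem, made of one
covariance computation and one scalar recursion. It covers the original range of
stepsizes and batch sizes, gives the original contraction factor, and removes one
of the two original error terms while leaving the other unchanged. For the
companion theorem on i.i.d.\ samples, a two-state example shows that the stated
error is too small, and we prove a corrected bound with the same hypotheses and
contraction factor.
\end{abstract}

\section{Introduction}

Policy evaluation is the task of estimating the discounted reward that a fixed
policy collects in a Markov decision process (MDP). Temporal difference (TD)
learning \citep{sutton1988} does this with one observed transition per update.
With linear function approximation, its convergence was proved by
\citet{tsitsiklis1997}, and finite-time bounds were given by
\citet{bhandari2018} and \citet{srikant2019}.

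Under a constant stepsize, sampling noise keeps TD away from its fixed point.
\citet{korda2015} proposed to damp this noise with the recentering used in SVRG
\citep{johnson2013}. \citet{xu2020} named the method VRTD, identified errors in
its first analysis, and gave a new convergence theorem for Markovian samples
(their Theorem~2). Their proof expands the squared update and obtains two error
terms, a bias error and a variance error. Both are carried through the epochs,
and bounding them takes three covariance computations. This paper is organized
around two questions.
\begin{itemize}
\item The two error terms both measure the distance between a batch average and
its mean. Can that distance be paid for only once, at no cost in the constants?
\item A batch does not start in stationarity, and neighboring samples share a
state. Can one elementary computation handle both effects?
\end{itemize}

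\subsection{Our Contributions}

For Markovian sampling, we answer both questions positively.
Theorem~\ref{thm:markov} implies Theorem~2 of \citet{xu2020} with all of its
constants. The proof is in Appendix~\ref{app:markov} and otherwise uses only the
facts checked in Section~\ref{sec:linear}. Table~\ref{tab:compare} compares the
two proofs.

The main saving comes from never expanding the square that contains the batch
error. Given the trajectory, the mean update is a contraction plus a
perturbation, and one use of convexity bounds their sum. The separate variance
error then never appears, so its analysis is not needed. We bound the
perturbation pathwise by the error of a single matrix average, so the dependence
between iterates and samples needs no further argument. Finally, a counting
argument bounds this average from an arbitrary initial distribution.

For i.i.d.\ sampling, Theorem~1 of \citet{xu2020} is false as stated.
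Theorem~\ref{thm:iid} shows that it becomes true when one factor $\alpha$ is
replaced by $2/\lambda_A$. The Markovian proof does not use this result.

\begin{table}[ht]
\centering\small
\caption{The two proofs of the convergence theorem for Markovian samples.}
\label{tab:compare}
\smallskip
\begin{tabular}{lcc}
\toprule
 & \citet{xu2020} & This paper\\
\midrule
Covariance computations & 3 & 1\\
Error terms carried through the epochs & 2 & 1\\
Numerator of the final error & $3C_4\alpha+C_2/\lambda_A$ & $C_2/\lambda_A$\\
Initial points covered by the proof & projection ball & all of $\R^d$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Variance reduced TD learning.}
The closest work is \citet{xu2020}, which contains the only earlier proof of this
theorem that we know. We keep its ideas of spending half of the contraction on
the batch error and of measuring that error in the Frobenius norm.
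\citet{ma2020} extended its analysis to two time-scale TDC, and
\citet{xu2020ac} studied mini-batch TD on Markovian samples. \citet{li2022}
obtained instance-dependent bounds for modified algorithms, with operator
extrapolation and a burn-in period in the Markovian case. \citet{mustafin2024}
used gradient splitting to simplify the i.i.d.\ analysis and to improve the
dependence on $\lambda_A$. Their Markovian complexity has an additional
logarithm of the accuracy. These later results concern other algorithms or other
parameter choices. \citet{mustafin2024} also observed that the guarantees of
\citet{xu2020} lead to an impossible complexity below $1/\epsilon$. Our i.i.d.\
example is an explicit instance of that objection.

\textbf{SVRG for monotone operators.}
\citet{balamurugan2016} analyzed SVRG with an exact snapshot by contracting the
expected squared distance at every inner step, assuming monotonicity only of the
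full operator. Our recursion follows this pattern, with an added batch error.
Inexact snapshots for convex SVRG were studied by \citet{harikandeh2015}. The
weighted convexity inequality that we apply to the perturbation is standard.

\textbf{Averages along a Markov chain.}
Mean square bounds of order $1/M$ for ergodic averages are classical. For a
vector-valued version with an arbitrary initial distribution, see Lemma~1 of
\citet{beznosikov2023}, which is proved through a pseudo-spectral gap and a
coupling. Our Lemma~\ref{lem:batch} has the constant used by \citet{xu2020}.
What we add is a direct count that yields this constant for overlapping
transitions.

\section{Problem Formulation and Preliminaries}

\subsection{On-policy Value Function Evaluation}

Fix an MDP with state space $\mathcal S$, discount factor $\gamma\in(0,1)$ and
rewards $|r(s,a,s')|\le r_{\max}$, together with a stationary policy $\pi$. The
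states form a Markov chain with kernel $P$ and stationary distribution $\mu_\pi$.
The quantity to be estimated is
$v^\pi(s)=\E[\sum_{i\ge0}\gamma^ir_i\mid s_0=s]$.

A \emph{sample} is a transition $x=(s,r,s')$, and $\E_{\mu_\pi}$ denotes
expectation over a transition with $s\sim\mu_\pi$. Under i.i.d.\ sampling, the
samples are independent transitions of this kind. Under Markovian sampling,
$x_i=(s_i,r_i,s_{i+1})$ is the $i$-th transition of one trajectory, and $s_0$ may
have any distribution.

\subsection{TD Learning with Linear Function Approximation}\label{sec:linear}

Given features $\phi:\mathcal S\to\R^d$, TD approximates $v^\pi(s)$ by
$\phi(s)^\top\theta$ and moves $\theta$ along the pseudo-gradient
\[
g_x(\theta)=A_x\theta+b_x,\qquad
A_x=\phi(s)(\gamma\phi(s')-\phi(s))^\top,\qquad b_x=r\phi(s).
\]
Let $A=\E_{\mu_\pi}A_x$, $b=\E_{\mu_\pi}b_x$ and $g(\theta)=A\theta+b$. We write
$\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius
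norm. The assumptions are those of \citet{xu2020}.

\begin{assumption}[Problem solvability]\label{a1}
$A$ is invertible.
\end{assumption}
\begin{assumption}[Bounded feature]\label{a2}
$\sup_s\norm{\phi(s)}\le1$.
\end{assumption}
\begin{assumption}[Geometric ergodicity]\label{a3}
For some $\kappa>0$ and $\rho\in(0,1)$, every state $s$ and every $k\ge0$ satisfy
$d_{TV}(P^k(s,\cdot),\mu_\pi)\le\kappa\rho^k$.
\end{assumption}

Here $d_{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. The other common normalization is
twice as large and makes Assumption~\ref{a3} stronger, so our theorems cover it
too.

The TD fixed point is $\theta^*=-A^{-1}b$, so that
$g(\theta)=A(\theta-\theta^*)$. As in the original analysis, $R_\theta>0$ is a
radius with $\norm{\theta^*}\le R_\theta$. Put
\[
L=1+\gamma,\qquad H^2=L^2R_\theta^2+r_{\max}^2,\qquad
\tau=\frac{\kappa\rho}{1-\rho},\qquad \lambda_A=|\lambda_{\max}(A+A^\top)|.
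\]
Assumption~\ref{a2} gives $\norm{A_x}_F\le L$ and $\norm{b_x}\le r_{\max}$, and
hence $\lambda_A\le2L$. We recall why $A+A^\top$ is negative definite
\citep{tsitsiklis1997}. Stationarity and Cauchy--Schwarz give
$u^\top Au\le-(1-\gamma)\E_{\mu_\pi}(u^\top\phi(s))^2$. If the last expectation
vanishes, then $u^\top A=0$, so $u=0$. Thus $\lambda_A>0$, and for all $\alpha>0$
and $u\in\R^d$,
\begin{equation}\label{eq:contract}
\norm{(I+\alpha A)u}^2\le\E_{\mu_\pi}\norm{(I+\alpha A_x)u}^2
\le(1-\alpha\lambda_A+\alpha^2L^2)\norm u^2 .
\end{equation}

\section{The Variance Reduced TD Algorithm}

\subsection{VRTD Algorithm}\label{sec:alg}

VRTD takes a stepsize $\alpha>0$, a batch size $M$ and a point
$\tilde\theta_0\in\R^d$. With Markovian samples, epoch $m\ge1$ uses the batch
$x_{(m-1)M},\dots,x_{mM-1}$. Let $g_m$ be the average of $g_x$ over this batch.
Starting from $\theta_{m,0}=\tilde\theta_{m-1}$, the epoch computes
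\begin{equation}\label{eq:update}
\theta_{m,t+1}=\Pi_{R_\theta}\Big(\theta_{m,t}+\alpha\big(
g_{x}(\theta_{m,t})-g_{x}(\theta_{m,0})+g_m(\theta_{m,0})\big)\Big),
\qquad t=0,\dots,M-1.
\end{equation}
At each step $x$ is a new uniform draw from the batch, and $\Pi_{R_\theta}$
projects onto the ball $\{\norm\theta\le R_\theta\}$. The output $\tilde\theta_m$
is $\theta_{m,t}$ for an independent uniform index $t\in\{1,\dots,M\}$. This is
Algorithm~2 of \citet{xu2020}.

The i.i.d.\ version, their Algorithm~1, omits the projection. Its batch consists
of $M$ independent samples, and each inner step uses a further independent
sample.

\subsection{Technical Issues in \texorpdfstring{\citet{xu2020}}{Xu et al.}}
\label{sec:issues}

Three points affect the comparison with the original statements.

First, Section~3.2 of \citet{xu2020} defines $\lambda_A$ as
$2|\lambda_{\max}(A+A^\top)|$, whereas their proofs define and use it as
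$|\lambda_{\max}(A+A^\top)|$. We follow the proofs.
Appendix~\ref{app:counter} shows that, with $d_{TV}$ as above, the extra factor
of two would make their Theorem~2 false.

Second, their Markovian proof counts $j-i$ mixing steps between $x_i$ and $x_j$.
Since $x_i$ contains $s_{i+1}$, only $j-i-1$ steps are available. It also
averages the iterates $0,\dots,M-1$, whereas the algorithm selects from
$1,\dots,M$. Our proof uses the correct lag and the algorithm's index set, and it
shows that neither discrepancy harms the theorem.

Third, let $e=g_m(\theta_{m,0})-g(\theta_{m,0})$. Their i.i.d.\ proof replaces
$\ip{\theta_{m,t}-\theta^*}{e}$ by $\ip{\theta_{m,0}-\theta^*}{e}$, which has mean
zero. However, $\theta_{m,t}$ depends on $e$. This step is the source of the
claimed $\mathcal O(\alpha/M)$ error, which Appendix~\ref{app:counter} refutes.

\section{Main Results}

Our two theorems are numbered to match those of \citet{xu2020}.

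\subsection{Convergence Analysis of VRTD with i.i.d.\ Samples}

The batch error $e$ stays fixed during an epoch. It therefore moves the point
that the inner loop approaches by $-A^{-1}e$, and a small stepsize does not
shrink this displacement. The following bound takes it into account.

\begin{theorem}\label{thm:iid}
Under Assumptions~\ref{a1} and~\ref{a2}, run VRTD on i.i.d.\ samples with
$0<\alpha<\frac{\lambda_A}{8L^2}$ and
$M>\frac{4\alpha^2L^2+1}{\alpha(\lambda_A-8\alpha L^2)}$. Every $m\ge0$ satisfies
\[
\E\norm{\tilde\theta_m-\theta^*}^2\le \bar C_1^{\,m}\norm{\tilde\theta_0-\theta^*}^2
+\frac{4D_2/\lambda_A}{(1-\bar C_1)(\lambda_A-4\alpha L^2)M},
\]
where $D_2=4H^2$ and
$\bar C_1=\frac{4\alpha^2L^2+(4\alpha^2L^2+1)/M}{\alpha\lambda_A-4\alpha^2L^2}<1$.
\end{theorem}

The original bound has $2D_2\alpha$ in place of $4D_2/\lambda_A$ and is otherwise
the same. The proof is in Appendix~\ref{app:iid}.

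\subsection{Convergence Analysis of VRTD with Markovian Samples}

Fix the trajectory and average over the draw of $x$ in \eqref{eq:update}. Before
projection, the error $u=\theta-\theta^*$ is sent on average to
\[
(I+\alpha A)u+\alpha\big(g_m(\theta)-g(\theta)\big).
\]
The first term contracts by \eqref{eq:contract}. The second is affine in
$\theta$, so one coefficient matrix controls it on the whole ball. The next lemma
bounds this matrix, and it is the only place where mixing is used.

\begin{lemma}\label{lem:batch}
Let Assumption~\ref{a3} hold, and let $f$ be a measurable map from samples to a
Euclidean space with $\norm f\le1$. For every distribution of $s_0$ and every
$M\ge1$,
\[
\E\Big\lVert\frac1M\sum_{j=0}^{M-1}f(x_j)-\E_{\mu_\pi}f\Big\rVert^2
\le\frac{4(1+\tau)}{M}.
\]
\end{lemma}

\begin{theorem}\label{thm:markov}
Under Assumptions~\ref{a1}--\ref{a3}, run VRTD on Markovian samples with
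$0<\alpha<\frac{\lambda_A}{12L^2}$ and
$M>\frac{1}{0.5\alpha\lambda_A-6\alpha^2L^2}$. Every $m\ge0$ satisfies
\begin{equation}\label{eq:main}
\E\norm{\tilde\theta_m-\theta^*}^2\le C_1^m\norm{\tilde\theta_0-\theta^*}^2
+\frac{C_2/\lambda_A}{(1-C_1)(0.5\lambda_A-3\alpha L^2)M},
\end{equation}
where
\[
C_1=\frac{1/M+3\alpha^2L^2}{0.5\alpha\lambda_A-3\alpha^2L^2}<1,\qquad
C_2=16(1+\tau)H^2=\frac{16[1+(\kappa-1)\rho][L^2R_\theta^2+r_{\max}^2]}{1-\rho}.
\]
\end{theorem}

Theorem~2 of \citet{xu2020} has the same hypotheses and the same $C_1$ and $C_2$.
Its numerator is $3C_4\alpha+C_2/\lambda_A$ with a constant $C_4>0$, so it follows
from \eqref{eq:main}.

The complexity derived there for small $\epsilon$ is
$\mathcal O(\epsilon^{-1}\lambda_A^{-2}\log(1/\epsilon))$. A different choice of
stepsize, which their bound would also allow, removes the logarithm.

\begin{corollary}
Under Assumptions~\ref{a1}--\ref{a3}, let $M\ge300L^2/\lambda_A^2$ and
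$\alpha=1/(L\sqrt{3M})$. Two epochs of VRTD on Markovian samples give
\[
\E\norm{\tilde\theta_2-\theta^*}^2
\le\frac{75L^2\norm{\tilde\theta_0-\theta^*}^2+5C_2}{\lambda_A^2M}.
\]
For fixed $C_2$ and initial error, a mean squared error $\epsilon\le1$ thus costs
$\mathcal O(\epsilon^{-1}\lambda_A^{-2})$ pseudo-gradient computations.
\end{corollary}
\begin{proof}
Let $n=0.5\alpha\lambda_AM$. Then $n^2=\lambda_A^2M/(12L^2)\ge25$ and
$3\alpha^2L^2=1/M$. Hence $0.5\alpha\lambda_A-6\alpha^2L^2=(n-2)/M>1/M$, and
Theorem~\ref{thm:markov} applies. Substitute $C_1=2/(n-1)\le2.5/n\le1/2$ and
$0.5\lambda_A-3\alpha L^2=0.5\lambda_A(1-1/n)\ge0.4\lambda_A$ in \eqref{eq:main}.
\end{proof}

\section{Conclusion}

On a Markov trajectory, VRTD is a contraction perturbed by one batch error per
epoch. Bounding that error once and absorbing it by convexity proves the theorem
of \citet{xu2020} with a smaller error term. The same batch error is present
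under i.i.d.\ sampling, which is why the residual error there is of order $1/M$
however small the stepsize is.

\begin{thebibliography}{99}\small

\bibitem[Balamurugan and Bach(2016)]{balamurugan2016}
Balamurugan, P. and Bach, F. (2016).
Stochastic variance reduction methods for saddle-point problems.
In \emph{NIPS}. arXiv:1605.06398.

\bibitem[Beznosikov et~al.(2023)]{beznosikov2023}
Beznosikov, A., Samsonov, S., Sheshukova, M., Gasnikov, A., Naumov, A., and
Moulines, E. (2023).
First order methods with Markovian noise: from acceleration to variational
inequalities. arXiv:2305.15938.

\bibitem[Bhandari et~al.(2018)]{bhandari2018}
Bhandari, J., Russo, D., and Singal, R. (2018).
A finite time analysis of temporal difference learning with linear function
approximation. In \emph{COLT}. arXiv:1806.02450.

\bibitem[Harikandeh et~al.(2015)]{harikandeh2015}
Harikandeh, R., Ahmed, M.~O., Virani, A., Schmidt, M., Kone\v{c}n\'y, J., and
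Sallinen, S. (2015).
Stop wasting my gradients: Practical SVRG. In \emph{NIPS}.

\bibitem[Johnson and Zhang(2013)]{johnson2013}
Johnson, R. and Zhang, T. (2013).
Accelerating stochastic gradient descent using predictive variance reduction.
In \emph{NIPS}.

\bibitem[Korda and La(2015)]{korda2015}
Korda, N. and La, P. (2015).
On TD(0) with function approximation: Concentration bounds and a centered
variant with exponential convergence. In \emph{ICML}.

\bibitem[Li et~al.(2022)]{li2022}
Li, T., Lan, G., and Pananjady, A. (2022).
Accelerated and instance-optimal policy evaluation with linear function
approximation. arXiv:2112.13109.

\bibitem[Ma et~al.(2020)]{ma2020}
Ma, S., Zhou, Y., and Zou, S. (2020).
Variance-reduced off-policy TDC learning: Non-asymptotic convergence analysis.
In \emph{NeurIPS}. arXiv:2010.13272.

\bibitem[Mustafin et~al.(2024)]{mustafin2024}
Mustafin, A., Olshevsky, A., and Paschalidis, I.~Ch. (2024).
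Closing the gap between SVRG and TD-SVRG with gradient splitting.
\emph{Transactions on Machine Learning Research}. arXiv:2211.16237.

\bibitem[Srikant and Ying(2019)]{srikant2019}
Srikant, R. and Ying, L. (2019).
Finite-time error bounds for linear stochastic approximation and TD learning.
In \emph{COLT}. arXiv:1902.00923.

\bibitem[Sutton(1988)]{sutton1988}
Sutton, R.~S. (1988).
Learning to predict by the methods of temporal differences.
\emph{Machine Learning}, 3(1):9--44.

\bibitem[Tsitsiklis and Van~Roy(1997)]{tsitsiklis1997}
Tsitsiklis, J.~N. and Van~Roy, B. (1997).
An analysis of temporal-difference learning with function approximation.
\emph{IEEE Transactions on Automatic Control}, 42(5):674--690.

\bibitem[Xu et~al.(2020a)]{xu2020}
Xu, T., Wang, Z., Zhou, Y., and Liang, Y. (2020a).
Reanalysis of variance reduced temporal difference learning.
In \emph{ICLR}. arXiv:2001.01898.

\bibitem[Xu et~al.(2020b)]{xu2020ac}
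Xu, T., Wang, Z., and Liang, Y. (2020b).
Improving sample complexity bounds for (natural) actor-critic algorithms.
arXiv:2004.12956.

\end{thebibliography}

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{A Counter Example}\label{app:counter}

Take the states $\{-1,1\}$, and let the chain keep its state with probability
$9/10$. Set $\phi\equiv1$, $r=s$, $\gamma=1/2$, $R_\theta=1/3$ and
$\tilde\theta_0=0$. Then $A_x=A=-1/2$, $\theta^*=0$ and $\lambda_A=1$. The
assumptions hold with $\kappa=1/2$ and $\rho=4/5$, which gives $\tau=2$,
$H^2=5/4$, $D_2=5$ and $C_2=60$.

Let $\bar s$ be the mean reward of the first batch. Without projection, the
update is $\theta_{1,t+1}=(1-\alpha/2)\theta_{1,t}+\alpha\bar s$, so
\[
\theta_{1,t}=2\big(1-(1-\alpha/2)^t\big)\bar s .
\]
We fix a small $\alpha$ and let $M\to\infty$, so that the hypotheses on $\alpha$
and $M$ are met.

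\paragraph{The i.i.d.\ bound.}
Here $\E\bar s^2=1/M$, so $M\,\E\tilde\theta_1^2\to4$. The bound in Theorem~1 of
\citet{xu2020}, multiplied by $M$, tends to
$2D_2\alpha/(\lambda_A-8\alpha L^2)=10\alpha/(1-18\alpha)$. For $\alpha=1/100$
this is less than $1$, so the bound fails for large $M$.

\paragraph{The Markovian bound with $\lambda_A$ doubled.}
By the central limit theorem for finite irreducible chains, $\sqrt M\,\bar s$
converges in law to a centered normal variable with variance
$1+2\sum_{k\ge1}\rho^k=9$. The projection is inactive when
$2|\bar s|\le R_\theta$, an event whose probability tends to one. Hence
$\sqrt M\,\tilde\theta_1$ converges in law to $N(0,36)$, and
$\liminf M\,\E\tilde\theta_1^2\ge36$. If $\lambda_A$ is replaced by $2$, the
bound in Theorem~2 of \citet{xu2020}, multiplied by $M$, tends to
$(3C_4\alpha+30)/(1-6\alpha L^2)$. Since $C_4$ does not depend on $\alpha$, this
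is less than $36$ for small $\alpha$.

\section{Proof of Theorem~\ref{thm:iid}: Convergence of VRTD with i.i.d.\ Samples}
\label{app:iid}

Put $p=\alpha\lambda_A/2$ and $\beta=\alpha^2L^2$. The hypotheses and
$\lambda_A\le2L$ give $8\beta<2p<1/2$ and $\bar C_1<1$. In Steps 1 and 2 we fix an
epoch $m$ and condition on its starting point.

\paragraph{Step 1: Splitting the iterates within an epoch.}
Let $u_t=\theta_{m,t}-\theta^*$ and $e=g_m(\theta_{m,0})-g(\theta_{m,0})$, and let
$A_t$ be the matrix of the sample used at step $t$. By linearity $u_t=y_t+z_t$,
where $y_0=u_0$, $z_0=0$ and
\[
y_{t+1}=(I+\alpha A)y_t+\alpha(A_t-A)(y_t-u_0),\qquad
z_{t+1}=(I+\alpha A_t)z_t+\alpha e.
\]
Given the inner samples, $y_t$ is fixed and $z_t$ is a linear function of the
centered vector $e$. Thus $\E\norm{u_t}^2=\E\norm{y_t}^2+\E\norm{z_t}^2$.

\paragraph{Step 2: Bounding the two parts.}
The last term of $y_{t+1}$ is centered given $y_t$, so \eqref{eq:contract} gives
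\[
\E\norm{y_{t+1}}^2\le(1-2p+\beta)\E\norm{y_t}^2+\beta\,\E\norm{y_t-u_0}^2
\le(1-2p+3\beta)\E\norm{y_t}^2+2\beta\norm{u_0}^2.
\]
Unrolling and summing the geometric series yields
\begin{equation}\label{eq:y}
\frac1M\sum_{t=1}^M\E\norm{y_t}^2\le\frac{1/M+2\beta}{2p-3\beta}\norm{u_0}^2.
\end{equation}

Next let $q=\sqrt{1-2p+\beta}$ and $Q=\sum_{k=0}^{M-1}q^k$. Since $A_t$ is
independent of $z_t$, \eqref{eq:contract} and Minkowski's inequality give
$\E\norm{z_t}^2\le\alpha^2Q^2\E\norm e^2$ for $t\le M$. Independence within the
batch gives
\[
M\,\E\norm e^2\le\E_{\mu_\pi}\norm{A_xu_0+g_x(\theta^*)}^2\le2L^2\norm{u_0}^2+D_2.
\]
We have $Q^2\le M/(1-q^2)$ by Cauchy--Schwarz, and also
$Q\le1/(1-q)\le2/(1-q^2)$. Use the first bound on the term with $u_0$ and the
second on the term with $D_2$:
\begin{equation}\label{eq:z}
\E\norm{z_t}^2\le\frac{2\beta}{2p-\beta}\norm{u_0}^2
+\frac{4D_2}{(\lambda_A-\alpha L^2)^2M}.
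\end{equation}

\paragraph{Step 3: Iteration over the epochs.}
The coefficients of $\norm{u_0}^2$ in \eqref{eq:y} and \eqref{eq:z} sum to at most
$(1/M+4\beta)/(2p-3\beta)\le\bar C_1$. Moreover,
$(\lambda_A-\alpha L^2)^2\ge\lambda_A(\lambda_A-4\alpha L^2)$. Taking full
expectations gives
\[
\E\norm{\tilde\theta_m-\theta^*}^2\le\bar C_1\E\norm{\tilde\theta_{m-1}-\theta^*}^2
+\frac{4D_2/\lambda_A}{(\lambda_A-4\alpha L^2)M},
\]
and the theorem follows by induction on $m$. \qed

\section{Proof of Theorem~\ref{thm:markov}: Convergence of VRTD with Markovian Samples}
\label{app:markov}

\subsection{Proof of Lemma~\ref{lem:batch}}

Write $f_j=f(x_j)$, $\bar f=\E_{\mu_\pi}f$, $h_j=f_j-\bar f$ and
$S_j=\sum_{i<j}h_i$. Let $c_0=1+\norm{\bar f}$ and $c_k=2\kappa\rho^k$ for
$k\ge1$. If $0\le k\le j$ and $w$ is determined by the trajectory up to
$s_{j-k}$, with $\norm w\le1$, then
\begin{equation}\label{eq:test}
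\E\ip{w}{h_j}\le c_k .
\end{equation}
For $k=0$ this holds because $\norm{h_j}\le c_0$. For $k\ge1$, the conditional
mean of $h_j$ given that part of the trajectory is the integral of
$s\mapsto\E[f_j\mid s_j=s]$ against $P^k(s_{j-k},\cdot)-\mu_\pi$. Its norm is at
most $2\kappa\rho^k$ by Assumption~\ref{a3}.

Since $2S_j+h_j=(f_j+\bar f)+2\sum_{i<j}f_i-2(j+1)\bar f$, taking the inner
product with $h_j$ gives
\[
\norm{S_{j+1}}^2-\norm{S_j}^2
=\norm{f_j}^2-\norm{\bar f}^2+2\sum_{i<j}\ip{f_i}{h_j}+2(j+1)\ip{-\bar f}{h_j}.
\]
Apply \eqref{eq:test} to $w=f_i$ with $k=j-i-1$, and to $w=-\bar f$ with $k=j$.
Then sum over $0\le j<M$. Each $2c_k$ with $k<M$ occurs $M-1-k$ times in the first
way and $k+1$ times in the second, so exactly $M$ times in total. Therefore
\[
\frac{\E\norm{S_M}^2}{M}\le1-\norm{\bar f}^2+2\sum_{k\ge0}c_k
=4-(1-\norm{\bar f})^2+4\tau\le4(1+\tau).
\]
Dividing by $M$ proves the lemma. \qed

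\subsection{Proof of Theorem~\ref{thm:markov}}

Put $p=\alpha\lambda_A/2$, $\beta=\alpha^2L^2$ and $\eta=p-3\beta$. The hypotheses
and $\lambda_A\le2L$ give
\[
0<\eta<p\le\alpha L<1/6,\qquad C_1=(1/M+3\beta)/\eta<1 .
\]
Fix an epoch $m$, and write $\theta_t=\theta_{m,t}$, $u_t=\theta_t-\theta^*$ and
$V_t=\E\norm{u_t}^2$. As in the original proof, we first take
$\norm{\tilde\theta_0}\le R_\theta$, so that all iterates lie in the ball. The
last paragraph removes this restriction.

\paragraph{Step 1: Bounding the batch error.}
The $d\times(d+1)$ matrix $F_x=[\,R_\theta A_x\;\;b_x\,]$ satisfies
$\norm{F_x}_F\le H$ and $g_x(\theta)=F_x\binom{\theta/R_\theta}{1}$. Let $\hat F$
be its batch average, and let $\Delta=\sqrt2\,\norm{\hat F-\E_{\mu_\pi}F_x}_F$.
Then
\begin{equation}\label{eq:delta}
\sup_{\norm\theta\le R_\theta}\norm{g_m(\theta)-g(\theta)}\le\Delta,
\qquad \E\Delta^2\le\frac{8(1+\tau)H^2}{M}=\frac{C_2}{2M}.
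\end{equation}
The first bound holds on every trajectory. The second is Lemma~\ref{lem:batch}
for $f(x)=F_x/H$ and the chain started at $s_{(m-1)M}$.

\paragraph{Step 2: Iteration within an epoch.}
Condition on the whole trajectory and on all earlier draws, and let $\E_t$
average over the current draw $x$. The update direction
$A_x(u_t-u_0)+g_m(\theta_0)$ has variance at most $L^2\norm{u_t-u_0}^2$. Its mean
is $g_m(\theta_t)=Au_t+e_t$, where $\norm{e_t}\le\Delta$ by \eqref{eq:delta}.
Projection does not increase the distance to $\theta^*$, so
\[
\E_t\norm{u_{t+1}}^2\le\norm{(I+\alpha A)u_t+\alpha e_t}^2+\beta\norm{u_t-u_0}^2 .
\]
By convexity, $\norm{v+w}^2\le\norm v^2/(1-\delta)+\norm w^2/\delta$ for
$0<\delta<1$. Use this with $\delta=p$ on the first term and with $\delta=1/3$ on
the second. The factor in \eqref{eq:contract} is at most $(1-p)^2+\beta$, so
\[
\E_t\norm{u_{t+1}}^2\le\Big(1-p+\frac{\beta}{1-p}\Big)\norm{u_t}^2
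+\frac{\alpha^2}{p}\Delta^2+\frac32\beta\norm{u_t}^2+3\beta\norm{u_0}^2 .
\]
Since $1/(1-p)\le3/2$, taking expectations and using \eqref{eq:delta} gives
\begin{equation}\label{eq:rec}
V_{t+1}\le(1-\eta)V_t+3\beta V_0+\nu,\qquad
\nu:=\frac{\alpha^2}{p}\cdot\frac{C_2}{2M}=\frac{\alpha C_2}{\lambda_AM}.
\end{equation}

\paragraph{Step 3: Iteration over the epochs.}
With $K=(3\beta V_0+\nu)/\eta$, the recursion \eqref{eq:rec} reads
$V_{t+1}-K\le(1-\eta)(V_t-K)$. In particular $V_1-K\le V_0$, and hence
$V_t\le(1-\eta)^{t-1}V_0+K$ for $t\ge1$. Averaging over $t=1,\dots,M$ gives
\[
\E\norm{\tilde\theta_m-\theta^*}^2\le\frac{V_0}{M\eta}+K
=C_1\,\E\norm{\tilde\theta_{m-1}-\theta^*}^2
+\frac{C_2/\lambda_A}{(0.5\lambda_A-3\alpha L^2)M}.
\]
Induction on $m$ proves \eqref{eq:main}.

\paragraph{Initial points outside the ball.}
If $\norm{\tilde\theta_0}>R_\theta$, only the step $t=0$ of the first epoch is
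affected, and Step~3 needs only $V_1\le V_0+K$ from that step. Let $c=\alpha L$.
The first direction is $g_1(\theta_0)$, and
$\norm{g_1(\theta_0)}\le L\norm{u_0}+\norm{g_1(\theta^*)}\le L\norm{u_0}+\Delta$.
Therefore
\[
\norm{u_1}^2\le\big((1+c)\norm{u_0}+c\Delta/L\big)^2
\le(1+3c)\norm{u_0}^2+\Delta^2/L^2 .
\]
The last inequality is Cauchy--Schwarz, because $(1+c)^2/(1+3c)+c^2\le1$ for
$0\le c\le1/3$. Finally, $\eta\le p\le c$ gives $K\ge3cV_0+\E\Delta^2/L^2$. Thus
$V_1\le V_0+K$, as required. \qed

\end{document}
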